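# When the accumulators of a fuzzy partition match every estimator of a smooth positive density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study densities on an interval that are bounded away from zero and lie in a known Hölder ball of order $\beta\ge2$. The sample is summarized by the accumulators of a strong uniform fuzzy partition with a fixed crisp or Lipschitz shape. We prove that every estimator based on the raw sample can be matched by one based on the accumulators, at every density and every point, up to $o(n^{-2\beta/(2\beta+1)})$ in Mean Squared Error ($MSE$), if and only if the bin width is $o(n^{-\gamma})$ for an explicit $\gamma$. The same condition characterizes asymptotic sufficiency. For $\beta>2$, the triangular shape allows polynomially wider bins than any of the other shapes.

*Key words:* Fuzzy histogram; Binned data; Density estimation; Asymptotic sufficiency.

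## 1 Introduction

A histogram replaces an i.i.d. sample $X_1,\dots,X_n$ with density $f$ by a short list of numbers. For a fuzzy partition $(A_k)$ with bin width $h$, these are the accumulators

$$Acc_k=\sum_{i=1}^n\mu_{A_k}(X_i).$$

Loquin and Strauss (2008) interpolate the values $Acc_k/(nh)$. Their main theorem shows that, for a $C^2$ density with bounded derivatives, the resulting estimator satisfies

$$MSE(x)=O\Big(h^2+\frac1{nh}\Big).\tag{1}$$

This is $O(n^{-2/3})$ at the best choice $h\asymp n^{-1/3}$.

Better bounds are known for particular estimators. The frequency polygon (Scott, 1985) and the triangular fuzzy histogram (Waltman et al., 2005) reach $n^{-4/5}$. Hall and Wand (1996) measure how closely binned data reproduce a kernel estimator, and Minnotte (1998) obtains higher-order rates from crisp counts.

Here we determine when the accumulators can match *any* estimator, leading constant included. Let $f$ range over a known Hölder ball of order $\beta\ge2$ on $[0,1]$, with a fixed positive lower bound, and let the membership shape be crisp or Lipschitz. Put $q=2$ for the triangular shape and $q=1$ otherwise, and set

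$$\kappa=\min(\beta,2q),\qquad \gamma=\frac{2\kappa+1}{2\kappa(2\beta+1)}.\tag{2}$$

If $h=o(n^{-\gamma})$, every estimator $T$ has a counterpart $T^A$, depending only on the accumulators, such that

$$MSE_f(T^A,x)\le MSE_f(T,x)+o\big(n^{-2\beta/(2\beta+1)}\big)\tag{3}$$

uniformly in $T$, $f$ and $x$. For every other sequence of bin widths this is false. When $\beta=2$ the condition is $h=o(n^{-1/4})$. Thus the accumulators that give $n^{-2/3}$ in (1) can reproduce the $MSE$ of any competitor up to $o(n^{-4/5})$. Unlike (1), this result needs the lower bound on $f$, and it replaces the interpolation step.

The closest earlier work concerns the Le Cam distance. Carter (2002) regenerates a sample from crisp counts by linear interpolation; see also Mariucci (2016). For twice differentiable densities on an interval, the resulting error bound vanishes when $h=o(n^{-1/3})$. Our upper bound uses the equivalence theorem and the splitting argument of Nussbaum (1996), and its isometric construction is related to those of Reiss (2008) for regression. Our lower bound uses the random coding argument for wiretap channels (Wyner, 1975; Hayashi, 2006). The fact behind it, that a relative loss of information of order $d^{-1/2}$ matters in dimension $d$, also underlies sample amplification (Axelrod et al., 2020). To our knowledge, the threshold (2) is new even for crisp histograms.

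Section 2 fixes the setting and section 3 defines $T^A$. Section 4 proves (3), and section 5 shows that the condition on $h$ is necessary.

## 2 Preliminary concepts

Let $D=[0,1]$. We write $\|\cdot\|$ for the norm of $L^2(D)$ and $H^j$ for the Sobolev spaces on $D$.

**Definition 1** *Let $p\ge3$, $h=1/(p-1)$ and $m_k=(k-1)h$. Let $K$ be even, nonincreasing on $[0,1]$ and zero outside $[-1,1]$, with $K(0)=1$ and $K(t)+K(1-t)=1$ on $[0,1]$. The strong uniform fuzzy partition of shape $K$ has membership functions $\mu_k(y)=K((y-m_k)/h)$, $k=1,\dots,p$.*

We call the intervals $[m_k,m_{k+1}]$ cells. The width $h$ depends on $n$, and the shape does not. With $r=\lceil\beta\rceil-1$, put

$$\|g\|_{C^\beta}=\max_{j\le r}\|g^{(j)}\|_\infty+\sup_{y\ne z}\frac{|g^{(r)}(y)-g^{(r)}(z)|}{|y-z|^{\beta-r}}.$$

**Assumption 1** *$f$ belongs to the set $\mathcal F$ of densities on $D$ with $f\ge c_0$ and $\|f\|_{C^\beta}\le L$, where $\beta\ge2$ and $0<c_0<1<L$ are given.*

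**Assumption 2** *$K$ is Lipschitz, or it is crisp, that is, equal to $1$ on $[0,1/2)$.*

Both assumptions hold throughout. Table 1 lists the usual shapes. Positive constants $c,C$ may depend on $\beta,L,c_0,K$. We set

$$b=n^{-1/(2\beta+1)},\qquad \Delta_n=b^{-1/2}(h/b)^\kappa=(hn^\gamma)^\kappa .$$

Note that $1/(nb)=b^{2\beta}$ and $\gamma\le1/4$.

**Proposition 1** *Let $V$ be the span of the $\mu_k$ on $D$, and $\Pi g=\sum_kg(m_k)\mu_k$. Then*

1. *$\dim V\le C/h$, and $\|v\|_\infty^2\le Ch^{-1}\|v\|^2$ for $v\in V$;*
2. *$\|g-\Pi g\|\le Ch^q\|g\|_{H^q}$ and $\|g-\Pi g\|_\infty\le Ch\|g'\|_\infty$.*

*Proof.* The functions $K$ and $1-K$ are linearly independent in $L^2(0,1)$. Hence $\|\sum a_k\mu_k\|^2\ge ch\sum a_k^2$, which gives point 1. On each cell, $\Pi g$ lies between the endpoint values of $g$, so $|g-\Pi g|$ is at most the integral of $|g'|$ over the cell. This gives the first-order bounds. For the triangular shape, $\Pi$ is linear interpolation, which has order two. ∎

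**Definition 2** *One observation yields another if Markov kernels not depending on $f$ carry the law of the first to the law of the second, with a total variation ($TV$) error tending to zero uniformly over the densities considered. The accumulators are asymptotically sufficient if they yield the sample over $\mathcal F$.*

This relation is transitive. We use two published results, in which $\dot W$ denotes standard Gaussian white noise on $D$.

**(N)** (Nussbaum, 1996). Over a Hölder ball of order greater than $1/2$ of densities on $D$ with a common positive lower bound, the sample and $2\sqrt f+n^{-1/2}\dot W$ yield each other.

**(Z)** (Zhai, 2018). Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^d$ with $|\xi_i|\le B$. The quadratic Wasserstein distance $\mathcal W_2$ between $n^{-1/2}\sum\xi_i$ and the centered normal law with the same covariance is at most $5\sqrt d\,B(1+\log n)/\sqrt n$.

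We also use two standard consequences of Pinsker's inequality.

**(G1)** A shift by $\theta$ changes the law of Gaussian white noise of level $s$ by at most $\|\theta\|/s$ in $TV$. By coupling, two random vectors are within $\mathcal W_2/s$ in $TV$ after independent $N(0,s^2\mathrm{Id})$ noise is added to each.

**(G2)** Two normal laws on $\mathbb R^d$ with the same mean, whose covariances satisfy $(1-\eta)\Sigma\le\Sigma'\le(1+\eta)\Sigma$, are within $C\sqrt d\,\eta$ in $TV$.

Finally, Taylor's formula and the equivalence of norms on polynomials, applied on intervals of length about $b$, give

$$\|g\|_\infty\le C\big(b^{-1/2}\|g\|+b^\beta\|g\|_{C^\beta}\big),\qquad 
\|g\|_{H^j}\le Cb^{-j}\big(\|g\|+b^\beta\|g\|_{C^\beta}\big)\tag{4}$$

for integers $0\le j\le\beta$.

## 3 Accumulator-based density estimator

For $v\in V$, the mean $\mathbb P_nv=n^{-1}\sum_iv(X_i)$ is a linear function of the accumulators. This provides a preliminary estimator.

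**Proposition 2** *If $h/b$ is small enough, there are functions $v_x\in V$, $x\in D$, supported within $Cb$ of $x$, with*

$$\|v_x\|_\infty\le C/b,\qquad \Big|\int_D v_xg-g(x)\Big|\le Cb^\beta\|g\|_{C^\beta}.$$

*The estimator $\tilde f(x)=\mathbb P_nv_x$ satisfies $\mathbb E_f|\tilde f(x)-f(x)|^4\le Cb^{4\beta}$.*

*Proof.* Let $y_0=\min(x,1-b)$. Fix $\varphi_0,\dots,\varphi_r\in C_c^\infty(0,1)$ with $\int\varphi_i(t)t^jdt=\mathbb 1_{i=j}$. Let $w_i$ be the image under $\Pi$ of $b^{-1}\varphi_i((\cdot-y_0)/b)$. By Proposition 1,

$$\int_D w_i(y)\Big(\frac{y-y_0}b\Big)^jdy=\mathbb 1_{i=j}+O(h/b).$$

Inverting this matrix gives a combination $v_x$ of the $w_i$, with bounded coefficients, such that $\int v_xQ=Q(x)$ for all polynomials $Q$ of degree at most $r$. Taylor's formula bounds the bias. The fourth central moment of $\mathbb P_nv_x$ is at most $C((nb)^{-2}+(nb)^{-3})\le Cb^{4\beta}$. ∎

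Now put

$$\delta_n=\frac1n+\inf_\Lambda\sup_{f\in\mathcal F}TV\big(\Lambda\,\mathrm{Law}_f(Acc),\,f^{\otimes n}\big),$$

where $\Lambda$ ranges over Markov kernels. Fix a kernel with error at most $\delta_n$, and let $X^*$ be the artificial sample that it draws from the accumulators.

**Definition 3** *Let $T(X,x)$ be any estimator of $f(x)$, and let $\lambda=\delta_n^{-1/4}$. Let $T^*(x)$ be the point of $[\tilde f(x)-\lambda b^\beta,\tilde f(x)+\lambda b^\beta]$ nearest to $T(X^*,x)$. The counterpart of $T$ is*

$$T^A(x)=\mathbb E[T^*(x)\mid Acc].$$

The expectation is over the artificial randomness only, so $T^A$ is a nonrandomized function of the accumulators.

## 4 MSE comparison

Write $MSE_f(T,x)=\mathbb E_f[T(x)-f(x)]^2$. In this section we suppose that $\Delta_n\to0$, which implies $h/b\to0$.

If $|\tilde f(x)-f(x)|\le\lambda b^\beta$, the error of $T^*(x)$ is at most $\min(|T(X^*,x)-f(x)|,2\lambda b^\beta)$. Otherwise it is at most $2|\tilde f(x)-f(x)|$. Jensen's inequality and Proposition 2 therefore give

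$$MSE_f(T^A,x)\le MSE_f(T,x)+(4\lambda^2\delta_n+C\lambda^{-2})b^{2\beta}
\le MSE_f(T,x)+C\sqrt{\delta_n}\,b^{2\beta}.\tag{5}$$

It remains to prove that $\delta_n\to0$.

### Bias bounding

Projection onto $V$ has an error of order $h^q$. The next result shows that rotating the projection, which leaves white noise white, reduces this error to $h^{2q}$.

**Proposition 3** *Let $P$ be the orthogonal projection onto a finite-dimensional space $\mathcal V\subset L^2(D)$, and suppose that $\|g-Pg\|\le C_0h^q\|g\|_{H^q}$ for all $g\in H^q$. There are a subspace $E\subset L^2(D)$ and a linear isometry $U$ from $E$ into $\mathcal V$ whose adjoint $U^*:L^2(D)\to E$ satisfies*

$$\|U^*\theta-\theta\|\le Ch^{2q}\|\theta\|_{H^{2q}}\qquad(\theta\in H^{2q}),$$

*with $C$ depending only on $C_0$ and $q$.*

*Proof.* The embedding $H^{2q}\subset L^2$ is compact and dense. Hence $L^2$ has an orthonormal basis that is also an orthogonal basis of $H^{2q}$. For $j\ge0$, let $E_j$ be spanned by the basis vectors whose $H^{2q}$ norm lies in $[4^j,4^{j+1})$. Let $E_{\le j}=E_0\oplus\dots\oplus E_j$, and let $\theta_j$ be the component of $\theta$ in $E_j$.

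The interpolation inequality $\|s\|_{H^q}^2\le C\|s\|\|s\|_{H^{2q}}$ shows that, with $t_j=C_12^jh^q$,

$$\|s-Ps\|\le t_j\|s\|\quad(s\in E_{\le j}),\qquad 
\sum_jt_j^4\|\theta_j\|^2\le Ch^{4q}\|\theta\|_{H^{2q}}^2.\tag{6}$$

Let $E$ be the sum of the $E_j$ with $t_j\le1/2$. For these $j$, let $P_j$ be the projection onto $P(E_{\le j})$, and put $P_{-1}=0$.

Take $s\in E_j$ and $s'\in E_{\le i}$, with $i<j$. Since $s\perp s'$,

$$|\langle s,Ps'\rangle|=|\langle s-Ps,s'-Ps'\rangle|\le t_it_j\|s\|\|s'\|\le2t_it_j\|s\|\|Ps'\|.$$

Therefore

$$\|P_is\|\le2t_it_j\|s\|\quad(i<j),\qquad P_is=Ps\quad(i\ge j).\tag{7}$$

Let $R_j$ be the restriction of $P_j-P_{j-1}$ to $E_j$. By (6) and (7),

$$(1-2t_j^2)\|s\|^2\le\|R_js\|^2\le\|s\|^2 .$$

In the polar decomposition $R_j=U_j|R_j|$, the map $U_j$ is thus an isometry, and $\||R_j|-\mathrm{Id}\|\le2t_j^2$. The ranges of the $U_j$ are mutually orthogonal, so $U=\bigoplus_j U_j$ is an isometry.

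For $s\in E_j$, the component of $U^*s$ in $E_i$ is $U_i^*(P_i-P_{i-1})s$. It vanishes if $i>j$, equals $|R_j|s$ if $i=j$, and has norm at most $2t_it_j\|s\|$ if $i<j$. Let $\theta_E$ be the projection of $\theta$ onto $E$. The component of $U^*\theta_E-\theta_E$ in $E_i$ then has norm at most

$$2\sum_{j\ge i}2^{i-j}t_j^2\|\theta_j\|.$$

Young's convolution inequality gives $\|U^*\theta_E-\theta_E\|^2\le16\sum_jt_j^4\|\theta_j\|^2$. The remaining indices have $t_j>1/2$, so also $\|\theta-\theta_E\|^2\le16\sum_jt_j^4\|\theta_j\|^2$. Since $\|U^*\|\le1$, the result follows from (6). ∎

Suppose that $\|\theta\|_{C^\beta}\le C$. We claim that

$$\sqrt n\,\|U^*\theta-\theta\|\le C\Delta_n\big(1+b^{-\beta}\|\theta\|\big).\tag{8}$$

If $\beta\ge2q$, this follows from Proposition 3, inequality (4) and $\sqrt n\,b^\beta=b^{-1/2}$. If $\beta<2q$, extend $\theta$ beyond $D$ and smooth it at scale $h$ with a smooth, compactly supported kernel having $r$ vanishing moments. This gives $\theta'$ with $\|\theta-\theta'\|\le Ch^\beta$ and $\|\theta'\|_{H^{2q}}\le Ch^{\beta-2q}$. The left side of (8) is then at most $C\sqrt n\,h^\beta=C\Delta_n$.

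### Total variation bounding

We may assume that $h\ge n^{-3/10}$. Otherwise, add up consecutive accumulators in groups whose size lies between $\lceil n^{-3/10}/h\rceil$ and twice that number. The summed membership functions form a partition of unity with supports of length $O(n^{-3/10})$. Propositions 1 and 2 hold for their span, by the same arguments, with $h$ replaced by $n^{-3/10}$ and $q$ by $1$; here $\Pi$ uses one node from each group. The new value of $\Delta_n$ is $n^{-3/5}b^{-5/2}\le n^{-1/10}$. No other property of $V$ is used below.

Thus $d=\dim V\le Cn^{3/10}$.

*Step 1: passing to a Gaussian observation.* Let $e=(e_1,\dots,e_d)$ be an orthonormal basis of $V$. By Proposition 1, $|e(y)|^2\le Cn^{3/10}$. Draw an independent $\xi\sim N(0,1)$, and put $G_n=\sqrt n(\mathbb P_ne-\int ef)$. Then

$$\sqrt n\Big[(1+\xi/\sqrt n)\,\mathbb P_ne-\int ef\Big]=G_n+\xi\int ef+\frac{\xi G_n}{\sqrt n}.$$

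By (Z) and $\mathbb E|G_n|^2\le Cd$, this vector is within $Cn^{-1/5}\log n$ in $\mathcal W_2$ of $N(0,\Gamma)$, where $\Gamma=\int ee^\top f\ge c_0\mathrm{Id}$.

Add to it independent normal noise of level $s=n^{-1/10}$. By (G1) and (G2), the $TV$ distance to $N(0,\Gamma)$ is at most $Cn^{-1/10}\log n+C\sqrt d\,s^2\to0$. So the accumulators yield

$$Z(v)=\int vf+n^{-1/2}\int v\sqrt f\,dW,\qquad v\in V.\tag{9}$$

*Step 2: pilot densities.* Fix a finite $b^\beta$-net of $\mathcal F$ in $L^2$. By Proposition 2, $x\mapsto Z(v_x)$ estimates $f$ with integrated risk at most $Cb^{2\beta}$. Let $f_0$ be the nearest element of the net, and put $\eta=\|f_0-f\|_\infty$. Using (4), we obtain

$$\mathbb E\|f_0-f\|^2\le Cb^{2\beta},\qquad \mathbb E\eta^2\le Cb^{2\beta-1}\le Cn^{-3/5}.\tag{10}$$

The same holds at noise level $\nu=\sqrt{2/n}$. A pilot satisfying (10) can also be computed from $Y=2\sqrt f+\nu\dot W$: choose $f_0$ in the net with $2\sqrt{f_0}$ nearest to $x\mapsto Y(v_x)$.

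*Step 3: splitting.* Given $Z$ and its pilot $f_0$, draw $Z'(v)=n^{-1/2}\int v\sqrt{f_0}\,dW'$ with new noise $W'$. By (G2), replacing $f_0$ by $f$ in this formula changes the joint law of $(Z,Z')$ by at most $C\sqrt d\,\mathbb E\eta\to0$. After that replacement, $Z_1=Z+Z'$ and $Z_2=Z-Z'$ are independent copies of (9) with noise level $\nu$. So $Z$ yields this pair.

*Step 4: converting each half.* Compute a pilot $f_0$ from $Z_1$, and condition on $Z_1$. Put

$$\mathcal V=\sqrt{f_0}\,V,\qquad\theta=(f-f_0)/\sqrt{f_0}.$$

We have $\|\theta\|_{C^\beta}\le C$. Since $\beta\ge q$, multiplication by $f_0^{-1/2}$ is bounded on $H^q$, uniformly over $f_0\in\mathcal F$. Hence $\mathcal V$ satisfies the hypothesis of Proposition 3. Let $E$ and $U$ be as given there.

At a cost of $C\sqrt d\,\eta$ in $TV$, replace $f$ by $f_0$ in the noise of $Z_2$. Subtracting $\int vf_0$ then gives the observations

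$$\langle g,\theta\rangle+\nu\int g\,dW,\qquad g\in\mathcal V.$$

Assign to each $s\in E$ the observation at $g=Us$, and use new white noise of level $\nu$ on $E^\perp$. Because $U$ is an isometry, the result has the law of $U^*\theta+\nu\dot W$. Add $2\sqrt{f_0}$, and note that

$$2\sqrt f-2\sqrt{f_0}-\theta=-(\sqrt f-\sqrt{f_0})^2/\sqrt{f_0}.$$

By (G1) and (8), we have produced $Y_2=2\sqrt f+\nu\dot W$ with conditional $TV$ error at most

$$C\Big[\sqrt d\,\eta+\sqrt n\,\eta^2+\Delta_n\big(1+b^{-\beta}\|f-f_0\|\big)\Big].$$

By (10), its expectation is $O(n^{-1/10}+\Delta_n)$. Thus $(Z_1,Z_2)$ yields an independent pair $(Z_1,Y_2)$.

Now compute a pilot from $Y_2$ and convert $Z_1$ in the same way. This yields an independent pair $(Y_1,Y_2)$, whose average is $2\sqrt f+n^{-1/2}\dot W$. By (N), the average yields the sample. Hence

$$\delta_n\to0.\tag{11}$$

### Conclusion

Together, (5) and (11) prove our first theorem.

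**Theorem 1** *Under Assumptions 1 and 2, suppose that $hn^\gamma\to0$. Then the accumulators are asymptotically sufficient. Moreover, there is a sequence $\varepsilon_n\to0$ such that, for all large $n$, every estimator $T$, every $f\in\mathcal F$ and every $x\in D$,*

$$MSE_f(T^A,x)\le MSE_f(T,x)+\varepsilon_n\,n^{-2\beta/(2\beta+1)}.$$

*The same inequality holds for the integrated $MSE$.*

The remainder is negligible compared with the classical minimax rate $n^{-2\beta/(2\beta+1)}$. In particular, the minimax risks based on the accumulators and on the sample have a ratio tending to one.

## 5 Optimality of the bin width

Suppose now that $hn^\gamma$ does not tend to zero. We work along a subsequence on which $\Delta_n\ge c$, so that $p\le Cn^{1/4}$. Fix $x\in D$. Constants may now also depend on $x$ and on this subsequence.

### Gaussian approximation

Let $\tilde V\supset V$ consist of the functions whose restriction to each cell, rescaled to $[0,1]$, lies in the span of $1$ and $K$.

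**Proposition 4** *Consider densities $f=1+u\in\mathcal F$ with $\|u\|_\infty\le Cb^\beta$. The sample yields $u+n^{-1/2}\dot W$, and the projection of $u+n^{-1/2}\dot W$ onto $\tilde V$ yields the accumulators.*

*Proof.* The first claim follows from (N) and (G1), since $\sqrt n\,\|2\sqrt{1+u}-2-u\|\le C\sqrt n\,b^{2\beta}\to0$.

For the second, let $G$ be the Gaussian vector with the mean and covariance of $(\mathbb P_nv)_{v\in\tilde V}$. It is determined by its values at the $v$ with $\int v=0$. For these, the mean is $\langle v,u\rangle$, and $\mathrm{Var}_f(v)=\min_t\int(v-t)^2f$ lies between $(1\pm\|u\|_\infty)\|v\|^2$. As $\sqrt p\,\|u\|_\infty\to0$, (G2) shows that the projected observation yields $G$. It remains to show that $G$ yields the accumulators.

Let $N_1,\dots,N_d$ be the counts of the cells, or of the half-cells in the crisp case. Their means are $\lambda_k\asymp n/p$. Let $\zeta_1,\dots,\zeta_{d-1}$ be independent and uniform on $(-1/2,1/2)$, and put $\zeta_d=-\sum_{k<d}\zeta_k$. The counts can be recovered from $\tilde N=N+\zeta$ by rounding the first $d-1$ coordinates.

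In these coordinates, the density of $\tilde N$ and the normal density with the moments of $N$ are, respectively,

$$\frac{\prod_k\mathrm{poi}_{\lambda_k}(N_k)}{\mathrm{poi}_n(n)}\qquad\text{and}\qquad\frac{\prod_k\varphi_{\lambda_k}(\tilde N_k)}{\varphi_n(n)}.$$

Here $\mathrm{poi}_\lambda$ is the Poisson mass function and $\varphi_\lambda$ is the $N(\lambda,\lambda)$ density. With probability tending to one,

$$|N_k-\lambda_k|\le\sqrt{\lambda_k}\log n\quad\text{for all }k.\tag{12}$$

On this event, Stirling's formula bounds the logarithm of the density ratio by $O(\sqrt{p^3/n}\,\log^3n)=o(1)$. So the two laws are close in $TV$, which settles the crisp case.

For Lipschitz $K$, let $S_k$ be the sum of $\mu_k(X_i)$ over the observations in the $k$th cell. The accumulators are a function of $(N,S)$. Given $N$, the $S_k$ are independent sums of $N_k$ i.i.d. variables in $[0,1]$, with mean $\alpha_k$ and variance $\omega_k$, say.

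Since $c_0\le f\le L$ and $K$ is Lipschitz from $[0,1]$ onto $[0,1]$, the law of each summand dominates $c$ times Lebesgue measure on $[0,1]$. Hence $\omega_k\ge c$. Also, each summand is drawn with a fixed positive probability from a fixed density $\rho$ with $\sqrt\rho\in C_c^\infty(0,1)$.

Let $\bar S_k=(S_k-N_k\alpha_k)/\sqrt{N_k}$, and write $\mathrm{Hel}$ for the Hellinger distance. Except with probability $e^{-cN_k}$, at least $cN_k$ summands come from $\rho$. Spreading a shift equally among them gives

$$\mathrm{Hel}^2(\bar S_k,\bar S_k+z)\le Cz^2+2e^{-cN_k}.$$

Compare $\bar S_k$ with $N(0,\omega_k)$ after adding $N(0,s^2)$ noise to each. The convexity of $\mathrm{Hel}^2$, the triangle inequality and (Z) give

$$\mathrm{Hel}^2\big(\bar S_k,N(0,\omega_k)\big)\le C\Big(s^2+e^{-cN_k}+\frac{\log^2n}{N_ks^2}\Big).$$

Take $s^2=N_k^{-1/2}\log n$. On the event (12), the sum of these bounds over $k$ is $O(\sqrt{p^3/n}\log n)=o(1)$. Replacing the conditional laws $N(N_k\alpha_k,N_k\omega_k)$ by $N(\tilde N_k\alpha_k,\lambda_k\omega_k)$ costs a further $C\sum_k(\zeta_k^2+\log^2n)/\lambda_k=o(1)$ in $\mathrm{Hel}^2$.

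Therefore $(\tilde N,S)$ is within $o(1)$ in $TV$ of the Gaussian vector with the moments of $(N,S)$. That vector is $nG$, and rounding completes the proof. ∎

### Two priors

Let $\tau$ be uniform on $\{0,1\}$, and let $f$ be drawn from a prior $\pi_\tau$. For an observation $O$, write $\mathcal R(O)=\mathbb E[\tau-\mathbb E(\tau\mid O)]^2$. We construct priors on densities $1+u$ with $u(x)=0$ such that, along a subsequence,

$$\mathcal R(Acc)-\mathcal R(X)\ge c_1>0.\tag{13}$$

In both cases below, $\|u\|_\infty\le Cb^\beta$ and $\|u\|_{C^\beta}\le Ca$. The constant $a>0$ is chosen small enough that the latter norm is at most $\frac12\min(1-c_0,L-1)$. After passing to a further subsequence, one of the two cases holds.

*Case 1: $nh^{2\beta}\ge c$.* Choose $\phi\in C_c^\infty(0,1)$ of norm one, orthogonal to $1$ and $K$. Put

$$u(y)=an^{-1/2}\sum_k\phi\big((y-m_k)/h\big),$$

omitting one cell that contains $x$. Then $u\perp\tilde V$ and $n\|u\|^2\ge a^2/2$. Let $\pi_0$ and $\pi_1$ be the point masses at $1$ and $1+u$. By Proposition 4, $\mathcal R(Acc)\to1/4$, whereas $\limsup\mathcal R(X)<1/4$. This proves (13).

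*Case 2: $nh^{2\beta}\to0$.* Since $\sqrt n\,h^\beta=b^{-1/2}(h/b)^\beta$ and $\Delta_n\ge c$, we have $\kappa=2q$ and $h/b\to0$.

Put $\ell=h\lceil b/h\rceil\sim b$. Choose $J\sim1/b$ nonoverlapping intervals $[y_j,y_j+\ell]$ that are unions of cells and do not contain $x$. Fix $\phi\in C_c^\infty(0,1)$ with integral zero and norm one. For $\sigma\in\{-1,1\}^J$, set

$$\phi_j(y)=\ell^{-1/2}\phi\big((y-y_j)/\ell\big),\qquad u_\sigma=an^{-1/2}\sum_{j=1}^J\sigma_j\phi_j .$$

The projections of the $\phi_j$ onto $\tilde V$ are orthogonal and have a common squared norm $1-\epsilon$.

On $[0,1]$, the span of $1$ and $K$ contains the polynomials of degree less than $q$. It does not contain $t^q$, because the only affine shape allowed by Assumption 2 is the triangular one. Taylor expansion on each cell, followed by a Riemann sum, therefore gives

$$\epsilon=\big(c_K\|\phi^{(q)}\|^2+o(1)\big)(h/\ell)^{2q}\ge c\,\Delta_n\sqrt b\ge c/\sqrt J,$$

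with $c_K>0$. Hence $a\sqrt{1-\epsilon}\le a':=a-c_2/\sqrt J$ for some $c_2>0$.

A Gaussian signal can be weakened by rescaling and adding noise. So, by Proposition 4, the sample yields $Y$, and $Y'$ yields the accumulators, where

$$Y\sim N(a\sigma,\mathrm{Id}_J),\qquad Y'\sim N(a'\sigma,\mathrm{Id}_J).$$

It suffices to separate $\mathcal R(Y')$ from $\mathcal R(Y)$.

Let $Q_a$ be the law of $Y$ for uniform $\sigma$. The log-density of $N(a\sigma,\mathrm{Id}_J)$ with respect to $Q_a$ is

$$\iota_a(\sigma,y)=\sum_j\big(a\sigma_jy_j-\log\cosh(ay_j)\big).$$

At the true $\sigma$, its terms are i.i.d., with positive variance and mean

$$I(a)=a^2-\mathbb E\log\cosh(a^2+a\xi),\qquad \xi\sim N(0,1).$$

The function $I$ is smooth and $I(a)=a^2/2+O(a^4)$, so $I'(a)>0$ for small $a>0$. Put $M=\lceil e^{JI(a')}\rceil$ and $t=J^{1/4}$. Since $J(I(a)-I(a'))\sim c_2I'(a)\sqrt J$, Lyapunov's central limit theorem gives

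$$\mathbb P\big(\iota_{a'}(\sigma,Y')\le\log M-t\big)\to\tfrac12,\qquad 
\mathbb P\big(\iota_a(\sigma,Y)\le\log M+t\big)\to\chi<\tfrac12.\tag{14}$$

Draw $2M$ independent uniform sign vectors $\sigma^{\tau,i}$, with $\tau\in\{0,1\}$ and $i\le M$. Let $\pi_\tau$ give weight $1/M$ to each density $1+u_{\sigma^{\tau,i}}$. We average the two risks over this draw.

Given $Y$, use the following rule. If exactly one of the $2M$ vectors satisfies $\iota_a>\log M+t$, report its label; otherwise report $1/2$. By Markov's inequality, each vector other than the true one passes the threshold with probability at most $e^{-t}/M$. By (14),

$$\mathbb E\mathcal R(Y)\le\chi/4+o(1).$$

Under $\pi_\tau$, the density of $Y'$ with respect to $Q_{a'}$ is $L_\tau(y)=M^{-1}\sum_i\exp\iota_{a'}(\sigma^{\tau,i},y)$. Discard the terms with $\iota_{a'}>\log M-t$. For each $y$, the remaining sum has variance at most $e^{-t}$. Its mean $w(y)$ does not depend on $\tau$, and $\int w\,dQ_{a'}\to1/2$ by (14). Hence

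$$\mathbb E\mathcal R(Y')=\frac12\,\mathbb E\!\int\frac{L_0L_1}{L_0+L_1}\,dQ_{a'}
\ge\frac14\,\mathbb E\!\int\min(L_0,L_1)\,dQ_{a'}
\ge\frac14\int(w-2e^{-t/2})\,dQ_{a'}\to\frac18 .$$

Some choice of the sign vectors therefore has $\mathcal R(Y')-\mathcal R(Y)\ge1/8-\chi/4-o(1)$. This proves (13).

### Conclusion

We now make $f(x)$ depend on $\tau$. Fix an even $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$ and $\int\psi=0$. Add $\alpha b^\beta\psi((\cdot-x)/b)$ to every density in the support of $\pi_1$. For small $\alpha>0$ and large $n$, the new functions belong to $\mathcal F$, also when $x$ is an endpoint.

Because $nb^{2\beta+1}=1$, the laws of the sample change by at most $C\alpha$ in $TV$. So, for a small fixed $\alpha$, (13) still holds with $c_1/2$ in place of $c_1$. We now have $f(x)=1+\alpha b^\beta\tau$.

Let $T_n=1+\alpha b^\beta\,\mathbb E(\tau\mid X)$. Averaged over the prior, the $MSE$ of any estimator based on the accumulators exceeds that of $T_n$ by at least $c_1\alpha^2b^{2\beta}/2$.

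Finally, clip $T_n$ to within $\lambda b^\beta$ of the estimator of Proposition 2, computed from the sample on a sufficiently fine partition. As in (5), this raises its $MSE$ by at most $C\lambda^{-2}b^{2\beta}$. A large fixed $\lambda$ preserves half of the gap and makes the $MSE$ of $T_n$ at most $Cb^{2\beta}$ on all of $\mathcal F$. Since (13) also rules out $\delta_n\to0$, we have proved the converse of Theorem 1.

**Theorem 2** *Under Assumptions 1 and 2, suppose that $hn^\gamma$ does not tend to zero. Then the accumulators are not asymptotically sufficient. For each $x\in D$, there are $c>0$ and estimators $T_n$, with $\sup_{\mathcal F}MSE_f(T_n,x)=O(n^{-2\beta/(2\beta+1)})$, such that for infinitely many $n$ every estimator $T'$ based on the accumulators satisfies*

$$\sup_{f\in\mathcal F}\big[MSE_f(T',x)-MSE_f(T_n,x)\big]\ge c\,n^{-2\beta/(2\beta+1)}.$$

## 6 Conclusion

Under Assumptions 1 and 2, the accumulators match the $MSE$ of every estimator, up to a term negligible at the minimax rate, exactly when $h=o(n^{-\gamma})$. The minimax rate alone does not distinguish between shapes, since Proposition 2 attains it with any of them once $h/b$ is small. The threshold does distinguish them when $\beta>2$. For $\beta=4$, for instance, the triangular partition needs $p\gg n^{1/8}$ accumulators, and every other admissible shape needs $p\gg n^{5/36}$.

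The estimator $T^A$ uses the parameters of $\mathcal F$, and we make no claim about its computational cost. The thresholds for $\beta<2$ and for densities with zeros are not determined here.

## References

- Axelrod, B., Garg, S., Sharan, V., Valiant, G., 2020. Sample amplification: increasing dataset size even when learning is impossible. *Proceedings of the 37th International Conference on Machine Learning*.
- Carter, A. V., 2002. Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics* 30, 708–730.
- Hall, P., Wand, M. P., 1996. On the accuracy of binned kernel density estimators. *Journal of Multivariate Analysis* 56, 165–184.
- Hayashi, M., 2006. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory* 52, 1562–1575.
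- Loquin, K., Strauss, O., 2008. Histogram density estimators based upon a fuzzy partition. *Statistics and Probability Letters* 78, 1863–1868.
- Mariucci, E., 2016. Le Cam theory on the comparison of statistical models. *Graduate Journal of Mathematics* 1, 81–91.
- Minnotte, M. C., 1998. Achieving higher-order convergence rates for density estimation with binned data. *Journal of the American Statistical Association* 93, 663–672.
- Nussbaum, M., 1996. Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics* 24, 2399–2430.
- Reiss, M., 2008. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics* 36, 1957–1982.
- Scott, D. W., 1985. Frequency polygons: theory and application. *Journal of the American Statistical Association* 80, 348–354.
- Waltman, L., Kaymak, U., van den Berg, J., 2005. Fuzzy histograms: a statistical analysis. *EUSFLAT-LFA 2005*, 605–610.
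- Wyner, A. D., 1975. The wire-tap channel. *Bell System Technical Journal* 54, 1355–1387.
- Zhai, A., 2018. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields* 170, 821–845.

**Table 1.** Threshold exponents for the usual shapes, $\beta\ge2$

| | Crisp | Cosine | Triangular |
|---|---|---|---|
| $K(t)$, a.e. on $[0,1]$ | $\mathbb 1_{t<1/2}$ | $(1+\cos\pi t)/2$ | $1-t$ |
| $q$ | $1$ | $1$ | $2$ |
| $\gamma$ | $\dfrac5{8\beta+4}$ | $\dfrac5{8\beta+4}$ | $\dfrac1{2\beta}$ if $\beta\le4$; $\dfrac9{16\beta+8}$ if $\beta\ge4$ |
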